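# A Sharp Threshold on Preference Data for the Convergence and Generalizability of DPO

Claude

*Autonomous unpublished manuscript*

## Abstract

When Direct Preference Optimization (DPO) trains the unembedding matrix of a language model, comparisons made on different prompts constrain the same parameters. The known convergence guarantees for this parameterization require either that the comparisons on every prompt connect all responses, or that the prompt embeddings are linearly independent. A dataset with many prompts and a few comparisons on each satisfies neither requirement. We show that for an arbitrary dataset the outcome is governed by its *strength* $s$, a quantity that does not depend on the embeddings.

Suppose that the hidden dimension is $d$ and that each prompt carries at most $k$ comparisons. If $s<d$, no embeddings make DPO generalize. If $s\ge d+\lfloor\log_2k\rfloor$, almost all embeddings do. This holds even if the embeddings lie on a curve and the comparisons are chosen after seeing them. The margin does not depend on the number of responses, and its logarithmic order is optimal. With one noisy binary label per comparison, we show that strength of order $d$, up to additive logarithmic terms, is necessary and sufficient for linear convergence to a unique minimizer. For Gaussian embeddings, a semidefinite program associated with the strength bounds the rate from both sides.

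## 1 Introduction

Preference data is expensive, so it is important to know which comparisons a fine-tuning method needs. DPO (Rafailov et al. [2023]) fits a Bradley-Terry model whose rewards are log-likelihood ratios of the policy. For a single prompt with free rewards, the theory is classical. Rewards are identifiable when the comparison graph is connected, and the estimator exists when the graph of outcomes is strongly connected (Ford [1957]). Gradient descent converges at a rate set by the algebraic connectivity (Vojnovic et al. [2020]). A language model shares its parameters across prompts, so all three statements have to be replaced.

**Convergence Analysis of DPO** Shi et al. [2025] study samplers for tabular policies, and Nika et al. [2024] study log-linear policies. Kim et al. [2026] analyze on-policy data, and Han et al. [2026] analyze the statistical effect of the choice of pairs.

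Our starting point is Chandran et al. [2025], who train an $n\times d$ unembedding matrix on frozen prompt embeddings. They prove linear convergence in two cases: when every prompt has a connected comparison graph, and when the embeddings are linearly independent. The first case needs at least $n-1$ comparisons per prompt, and the second allows at most $d$ prompts. They also show that generalization is equivalent to a rank condition on a matrix $A_Q$ built from the embeddings and the comparisons, and they observe that this condition can hold without connectivity. They do not determine which patterns of comparisons satisfy it.

### 1.1 Our Contributions

Let $L_v$ be the Laplacian of the comparisons on prompt $v$. The strength of the data is
$$s=\min_{F\neq0}\frac{\sum_v\dim L_vF}{\dim F},$$
where $F$ ranges over subspaces of centered reward vectors.

1. **Generalizability** Our main result, Theorem 3.1, shows that $s\ge d$ is necessary and that $s\ge d+\lfloor\log_2k\rfloor$ is sufficient for generic embeddings. It also bounds the number of unidentified directions from both sides. Theorem 3.2 gives datasets with $s\ge d-1+\frac14\log_2k$ on which *every* choice of embeddings fails.

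2. **Convergence with Binary Labels** Theorem 3.4 shows that the empirical DPO loss has a unique minimizer once $s$ is a constant multiple of $d+\log n$. The labels need only be independent and noisy. For fair labels and one comparison per prompt, the threshold is $s\sim2d$ on every comparison graph, provided $d\gg\log n$.

3. **Convergence Rates for DPO** Theorem 4.3 bounds the condition number above and below for Gaussian embeddings and arbitrary comparisons. In particular, $(1+O(\varepsilon))nd$ comparisons, one per prompt, give condition number $O(\varepsilon^{-2})$.

**Comparison with Related Work** Two special cases of the rank problem have exact answers. If each prompt compares one pair, the generic rank is given by matroid union (Whiteley [1988]), and the condition is the tree packing condition of Nash-Williams [1961] and Tutte [1961]. If each prompt compares one connected list, a partition condition follows from the GM-MDS theorem of coding theory (Brakensiek et al. [2023], Alrabiah et al. [2024]). Neither result covers a prompt annotated on two disjoint pairs.

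For general patterns, the closest work is Levi et al. [2025]. They use this type of subspace count to locate thresholds for local properties of random linear and Reed-Solomon codes. In our notation, their bound for random linear codes takes effect at a margin of order $n^2$. Brakensiek et al. [2025] approach the same thresholds with folded codes, whose symbols are long vectors. In those applications to list decoding $n$ is a constant. In a language model $n$ is the vocabulary size, which typically exceeds $d$. We therefore ask:

*Does a property of the comparisons alone decide whether DPO converges and generalizes, however large the vocabulary is?*

Zhang [2026] studies interpolation and separability for a linear reward head with independent Gaussian features for each response. That model does not have the shared unembeddings that couple our prompts. The Hessian in our model is a matrix-weighted Laplacian, for which Hansen [2020] obtains only one direction of the Cheeger inequality. Ideas borrowed in the proofs are credited where they are used.

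## 2 Preliminaries

**Notation** There are $m$ prompts and $n\ge2$ responses. Let $\mathbf 1_i$ be the $i$-th basis vector of $\mathbb R^n$, and let $V=\{f\in\mathbb R^n:\sum_if_i=0\}$. We identify $V\otimes\mathbb R^d$ with the $n\times d$ matrices whose columns lie in $V$, with the Frobenius inner product. Eigenvalues are always taken on $V$ or on $V\otimes\mathbb R^d$, and $\kappa=\lambda_{\max}/\lambda_{\min}$. The logistic function is $\sigma$.

**Parameters of LM** Prompt $v$ has a frozen embedding $x_v\in\mathbb R^d$, and the policy is $\pi_W(i\mid v)\propto\exp(W_ix_v)$. We write $Z=W-W^{\rm ref}$.

**Direct Preference Optimization** A *design* $Q$ is a finite multiset of comparisons $e=(v,i,j)$ with $i\ne j$. Put
$$a_e=(\mathbf 1_i-\mathbf 1_j)x_v^\top,\qquad L_v=\sum_{(v,i,j)\in Q}(\mathbf 1_i-\mathbf 1_j)(\mathbf 1_i-\mathbf 1_j)^\top .$$
For labels $y_e\in[0,1]$ and $\beta>0$, the DPO loss is
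$$\mathcal L(Z)=-\sum_{e\in Q}\Big[y_e\log\sigma(\beta\langle a_e,Z\rangle)+(1-y_e)\log\sigma(-\beta\langle a_e,Z\rangle)\Big].$$
Gradient descent from $Z=0$ stays in $V\otimes\mathbb R^d$, and we regard $\mathcal L$ as a function on this space. The labels are *exact* if $y_e=\sigma(\beta\langle a_e,Z^\star\rangle)$ for a ground truth $Z^\star$.

Let $A_Q$ be the matrix with rows $a_e$, and let
$$H=A_Q^\top A_Q=\sum_vL_v\otimes x_vx_v^\top .$$
The design is *identifying* for the given embeddings if $\operatorname{rank}A_Q=(n-1)d$. Equivalently, $L_vZx_v=0$ for all $v$ forces $Z=0$. With exact labels, this holds if and only if every minimizer predicts the true preferences on all prompts and pairs (Chandran et al. [2025], Theorem 4.1).

**Definition 2.1.** For a subspace $F\subseteq V$, let $r_Q(F)=\sum_v\dim L_vF$. The *strength* of $Q$, and its *deficiency* at an integer level $t\ge0$, are
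$$s(Q)=\min_{F\ne0}\frac{r_Q(F)}{\dim F},\qquad D_t(Q)=\max_F\big(t\dim F-r_Q(F)\big).$$
The *width* of $Q$ is $\max_v\operatorname{rank}L_v$.

The number $\dim L_vF$ counts the independent measurements that prompt $v$ makes on the reward vectors in $F$. We have $D_t\ge0$, with equality exactly when $s\ge t$. The width is at most the largest number of distinct pairs compared on one prompt, and it is at most $n-1$.

## 3 Convergence of the Unembeddings

This section determines when the data pins down the unembedding matrix, first for exact labels and then for binary labels. The proofs are in Appendices B and C.

### 3.1 The Threshold for Generalizability

Hidden states need not fill an open subset of $\mathbb R^d$, so we use a weak notion of randomness. Let $\Omega$ be a connected open subset of a Euclidean space. Let $\phi:\Omega\to\mathbb R^d$ be real analytic, with image spanning $\mathbb R^d$, and take $x_v=\phi(z_v)$. Examples are the identity map, an analytic curve contained in no linear hyperplane, and an analytic network applied to its input vectors.

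**Theorem 3.1.** *For Lebesgue-almost every $(z_1,\dots,z_m)\in\Omega^m$, the following holds simultaneously for all $k\ge1$ and all designs $Q$ of width at most $k$. With $\ell=\lfloor\log_2k\rfloor$,*
$$D_d(Q)\ \le\ (n-1)d-\operatorname{rank}A_Q\ \le\ D_{d+\ell}(Q).\tag{1}$$
*In particular,*
$$s(Q)\ge d+\lfloor\log_2k\rfloor\ \Longrightarrow\ Q\text{ is identifying}\ \Longrightarrow\ s(Q)\ge d .$$
*The left inequality in (1) holds for all embeddings.*

We call embeddings *generic* if (1) holds for every design. Since one exceptional null set serves all designs, the comparisons may depend on the embeddings in any way. For example, the compared responses may be sampled from the model itself.

The proof reduces to embeddings on the moment curve, where an unidentified direction is a vector-valued polynomial. We differentiate this polynomial with respect to the locations of the prompts. Any number of derivatives with respect to one prompt breaks only that prompt's constraint, and one linear factor repairs it. The cost of a derivative is therefore the number of distinct prompts it involves. Spanning a $k$-dimensional space never requires a derivative that involves more than $\log_2k$ of them.

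The next result shows that the logarithm is needed.

**Theorem 3.2.** *For every $d\ge2$ there is a design of width $k<16^{d-1}$ with*
$$s\ \ge\ 2(d-1)\ >\ d-1+\tfrac14\log_2k$$
*that is not identifying for any embeddings in $\mathbb R^d$.*

For $d=2$ the construction is Pappus's hexagon theorem. For large $d$ it shows that the count can be satisfied almost twice over on every subspace, and the unembedding can still be unidentified.

Theorem 3.1 also tells us how to complete a dataset without access to the model.

**Corollary 3.3.** *Let $Q$ have width at most $k$. Making it identifying takes at least $D_d(Q)$ further comparisons. A deterministic polynomial-time algorithm, given only $Q$ and $d$, finds at most $D_{d+\ell}(Q)$ pairs of responses that suffice when each is compared on a new prompt and the embeddings are generic.*

### 3.2 Binary Labels

If each comparison is labeled by a single vote, an identifying design is not enough. The votes may be linearly separable, in which case no minimizer exists.

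**Theorem 3.4.** *Fix generic embeddings and a design of width at most $k$ and strength $s$. Let the labels $y_e\in\{0,1\}$ be independent, with $p\le\Pr(y_e=1)\le1-p$ for some $p>0$. Let $\mathcal E$ be the event that $\mathcal L$ has a unique minimizer. Put $t=d+\lfloor\log_2k\rfloor$ and $h=\lfloor s\rfloor$.*

1. *If $h\ge t$, then*
$$\Pr(\mathcal E)\ge1-2(n-1)\,\mathbb E\big(t-\operatorname{Bin}(h,p)\big)_+ .$$
*In particular, $\Pr(\mathcal E)\ge1-\delta$ if $ph\ge t+\sqrt{2t\lambda}+2\lambda$, where $\lambda=\ln(2nt/\delta)$.*
2. *If $s<d$, then $\mathcal E$ is impossible. If each prompt carries one comparison and $0<(1-p)s\le d$, then*
$$\Pr(\mathcal E)\le\exp\big(-2(d-(1-p)s)^2/s\big).$$

On $\mathcal E$, gradient descent converges linearly by Lemma 4.1 below. No reward model is assumed. Bradley-Terry labels with reward gaps at most $\rho$ satisfy the hypothesis with $p=\sigma(-\rho)$.

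For $p=\frac12$, one comparison per prompt and $d\gg\log n$, the two parts meet at $s=(2+o(1))d$. When $n=2$ the strength is the number of comparisons, and this is the threshold of Cover [1965].

## 4 Convergence Rate for Direct Preference Optimization

We first reduce the rate to $\kappa(H)$, and then estimate $\kappa(H)$ from the design. The proofs are in Appendix D.

### 4.1 Gradient Descent on the DPO Loss

The following lemma uses standard convexity arguments. It needs a bound on the rewards only at the minimizer, and none along the trajectory.

**Lemma 4.1.** *Suppose that $H\succ0$ and that $\mathcal L$ has a minimizer $Z^\star$. Let $\rho=\beta\max_e|\langle a_e,Z^\star\rangle|$ and $\xi_0=\beta\|Z^\star\|\max_e\|a_e\|$. Gradient descent from $0$ with step size $4/(\beta^2\lambda_{\max}(H))$ satisfies $\|Z_T-Z^\star\|\le\epsilon\|Z^\star\|$ whenever*
$$T\ge2e^{\rho}\kappa(H)\big(\xi_0+\ln(1/\epsilon)\big).$$
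*Conversely, for every constant step size, the Jacobian of the iteration at $Z^\star$ has spectral radius at least $1-2e^\rho/\kappa(H)$.*

### 4.2 Analysis of the Condition Number

For real $t>0$, define
$$\gamma_t=\max\Big\{\lambda_{\min}(S)\ :\ S=\sum_vB_v,\quad0\preceq B_v\preceq L_v,\quad tB_v\preceq S\ \text{ for all }v\Big\}.$$
This is a semidefinite program, and its value is nonincreasing in $t$. It measures the algebraic connectivity that remains when no prompt may supply more than a $1/t$ share of the information in any direction. At $t=1$ it is the algebraic connectivity of the pooled graph, whose Laplacian is $L=\sum_vL_v$.

**Lemma 4.2.** *We have $\gamma_t>0$ for $t<s$, and $\gamma_t=0$ for $t>s$.*

Put $\Lambda=\max_v\|L_v\|$ and $\mu=\|L\|+d\Lambda$.

**Theorem 4.3.** *There is an absolute constant $C$ with the following property. Let $\varepsilon,\delta\in(0,1)$ and $d\ge C\varepsilon^{-3}\ln(nd/\delta)$. Fix any nonempty design, and let the $x_v$ be independent standard Gaussian vectors. With probability at least $1-\delta$,*
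$$\frac{\delta}{C}\cdot\frac{\mu}{\gamma_{(1-\varepsilon)d}+\mu e^{-\varepsilon^2d/20}}\ \le\ \kappa(H)\ \le\ \frac{C}{\varepsilon^2}\cdot\frac{\mu}{\gamma_{(1+\varepsilon)d}} .$$

Thus $\gamma_t$, for $t$ near $d$, plays the role that algebraic connectivity plays for a single prompt. If the embeddings have covariance $\Sigma\succ0$, each bound changes by a factor of at most $\kappa(\Sigma)$.

## 5 Examples

The rates in this section are under the hypotheses of Theorem 4.3.

**Connected graphs** Suppose that every prompt has algebraic connectivity at least $a>0$. Then $s=m$, and the choice $B_v=aI$ gives $\gamma_m\ge ma$. For $m\ge2d$ we obtain $\kappa(H)=O(\Lambda/a)$, which is the spectral ratio of Chandran et al. [2025].

**One comparison per prompt** Suppose that the pooled multigraph is $\Delta$-regular with $\lambda_{\min}(L)\ge2(1+\varepsilon)d$. Since $L_v\preceq2I$, the choice $B_v=L_v$ is feasible at level $(1+\varepsilon)d$. Hence $\kappa(H)=O(\varepsilon^{-2}\Delta/d)$. An expander with $\Delta=(2+O(\varepsilon))d$ therefore gives condition number $O(\varepsilon^{-2})$ with $(1+O(\varepsilon))nd$ comparisons. Any identifying design needs at least $(n-1)d$.

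**The pooled graph is not enough** In the previous example, take $\Delta\le3(d-1)$. Regroup the $\Delta$ comparisons that involve response 1 so that they use only $d-1$ prompts, with at most three on each. The pooled graph does not change. However, the line spanned by the centered indicator of response 1 now shows that $s\le d-1$. DPO therefore fails to generalize for all embeddings.

## 6 Conclusion

When prompts share an unembedding matrix, strength takes the place of graph connectivity. It decides generalizability up to an additive logarithm in the number of comparisons per prompt, and that logarithm is unavoidable. It also controls the existence of a minimizer under binary labels, and its weighted version $\gamma_t$ controls the rate.

**Limitations and future work.** We train only the last layer and treat each response as one token. The best coefficient of $\log_2k$ lies between $1/4$ and $1$, and we do not determine it. Theorems 3.1 and 3.4 need only generic embeddings, whereas Theorem 4.3 needs Gaussian embeddings that are independent of the design. For binary labels, the parameter $\rho$ in Lemma 4.1 refers to the fitted rewards, and we do not bound it in terms of the true rewards.

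## A Preliminaries for Proofs

### A.1 Deficiency

**Lemma A.1.** *For an integer $t\ge1$, there is a smallest subspace $F_t$ attaining $D_t(Q)$, and $\dim F_t\ge D_t-D_{t-1}$. Adding a comparison never increases $D_t$. If the added comparison increases $r_Q(F_t)$, it decreases $D_t$ by exactly one.*

*Proof.* We have $L_v(F+F')=L_vF+L_vF'$ and $L_v(F\cap F')\subseteq L_vF\cap L_vF'$. Hence
$$r_Q(F+F')+r_Q(F\cap F')\le r_Q(F)+r_Q(F').$$
The maximizers are therefore closed under intersection, which gives $F_t$. Testing $F_t$ at level $t-1$ gives $D_{t-1}\ge D_t-\dim F_t$.

Adding $(v,i,j)$ increases $r_Q(F)$ by one if some $f\in F\cap\ker L_v$ has $f_i\ne f_j$, and leaves it unchanged otherwise. If this condition holds for $F_t$, it holds for every maximizer. All other subspaces already had value at most $D_t-1$. ∎

### A.2 Wronskians

The next lemma is a form of the generalized Wronskian criterion used by Roth [1955]. Guruswami and Kopparty [2016] use univariate Wronskians to bound sums of intersection dimensions. Our argument needs a bound on the number of variables that each derivative involves.

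**Lemma A.2.** *Let $g$ be a polynomial map in several real variables whose values span a space $U$ of dimension $r\ge1$. There is a set $\mathcal I$ of $r$ multi-indices, each with at most $\log_2r$ nonzero entries, such that $\det(\partial^\alpha g)_{\alpha\in\mathcal I}$, computed in a basis of $U$, is a nonzero polynomial.*

*Proof.* Order multi-indices by total degree and then lexicographically. Let $\mathcal I$ consist of those $\alpha$ for which $\partial^\alpha g$ is not a combination of earlier derivatives with rational-function coefficients. By Taylor's formula, the derivatives at the origin span $U$. The derivatives therefore have rank $r$ over the field of rational functions. So $|\mathcal I|=r$, and the determinant is nonzero.

If $\alpha\notin\mathcal I$, differentiating its dependence relation in variable $i$ shows that $\alpha+\mathbf 1_i\notin\mathcal I$. Thus $\mathcal I$ is closed under decreasing entries. An element with $j$ nonzero entries then forces $|\mathcal I|\ge2^j$. ∎

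### A.3 Reduction to the Moment Curve

**Lemma A.3.** *Suppose that $Q$ is identifying for $x_v=(1,c_v,\dots,c_v^{d-1})$, for some real $c_1,\dots,c_m$. Then $Q$ is identifying for $x_v=\phi(z_v)$, for almost every $z\in\Omega^m$.*

*Proof.* Choose a path in $\Omega$ through $d$ points whose images under $\phi$ are independent. After uniform approximation we may take the path to be polynomial. Let $\psi$ be its composition with $\phi$.

The coordinates of $\psi$ are analytic and linearly independent, so their Wronskian is nonzero at some interior point $\theta_0$. Hence there is an invertible matrix $G$ with
$$(G\psi)_j(\theta_0+\theta)=\theta^j+O(\theta^d),\qquad 0\le j<d.$$
As $\eta\to0$,
$$\operatorname{diag}(1,\eta^{-1},\dots,\eta^{1-d})\,G\,\psi(\theta_0+\eta c_v)\ \longrightarrow\ (1,c_v,\dots,c_v^{d-1}).$$
Being identifying is an open condition, and it is invariant under a common invertible linear map of the embeddings. So it holds at some $z\in\Omega^m$. The function $\det H$ is analytic on the connected set $\Omega^m$ and is not identically zero. Its zero set is therefore null. ∎

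## B Generalizability

### B.1 Proof of Theorem 3.1

For any embeddings and any $F$, the map $Z\mapsto(L_vZx_v)_v$ sends $F\otimes\mathbb R^d$ into a space of dimension $r_Q(F)$. Its kernel has dimension at least $d\dim F-r_Q(F)$. This proves the left inequality in (1).

The main step is the following.

**Proposition B.1.** *Let $Q$ have width at most $k$. If $Q$ is not identifying for any choice of points on the moment curve, then $s(Q)<d+\ell$.*

*Proof.* For $x_v=(1,\tau_v,\dots,\tau_v^{d-1})$, regard $Z$ as a $V$-valued polynomial of degree less than $d$ in a variable $\zeta$. Then $Zx_v$ is its value at $\zeta=\tau_v$.

By hypothesis, all minors of $A_Q$ of order $(n-1)d$ vanish identically in $\tau=(\tau_1,\dots,\tau_m)$. So there is a nonzero kernel vector over $\mathbb R(\tau)$. Clearing denominators gives a nonzero $V$-valued polynomial $f(\zeta,\tau)$ with
$$\deg_\zeta f<d,\qquad L_vf\ \text{ divisible by }\ \tau_v-\zeta\quad\text{for every }v .$$
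Let $F\ne0$ be the span of the values of $f$. We will show that $r_Q(F)<(d+\ell)\dim F$.

*Step 1: derivatives.* Use the coordinates $w_0=\zeta$ and $w_v=\tau_v-\zeta$. The corresponding partial derivatives are
$$\partial_0=\partial_\zeta+\sum_v\partial_{\tau_v},\qquad\partial_v=\partial_{\tau_v}.$$
None of them increases the degree in $\zeta$, taken with $\tau$ fixed. So for every multi-index $\alpha=(\alpha_0,\dots,\alpha_m)$, the polynomial $\partial^\alpha f$ is $F$-valued and has $\zeta$-degree less than $d$. Since $w_u$ divides $L_uf$, we also have
$$\alpha_u=0\ \Longrightarrow\ L_u\partial^\alpha f\ \text{ is divisible by }\ \tau_u-\zeta\qquad(1\le u\le m).\tag{2}$$

The values of $L_vf$ span $L_vF$, which has dimension at most $k$. For each $v$ with $L_vF\ne0$, apply Lemma A.2 in the coordinates $w$. It gives a set $\mathcal I_v$ of multi-indices, each with at most $\ell$ nonzero entries, and a nonzero polynomial
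$$\omega_v(\zeta,\tau)=\det(L_v\partial^\alpha f)_{\alpha\in\mathcal I_v}.$$

*Step 2: choice of points.* For real $c_0,c_1,\dots,c_m$, write $c=(c_1,\dots,c_m)$. Let $c^{(v)}$ be $c$ with its $v$-th entry replaced by $c_0$.

The expression $\omega_v(c_v,c^{(v)})$ is obtained from $\omega_v$ by renaming its $m+1$ variables, so it is a nonzero polynomial in $c_0,\dots,c_m$. We can therefore fix distinct numbers $c_0,\dots,c_m$ for which all these expressions are nonzero and $f(\cdot,c)\ne0$.

Consider the linear map
$$E:\ \{F\text{-valued polynomials in }\zeta\text{ of degree}<d+\ell\}\ \longrightarrow\ \bigoplus_vL_vF,\qquad E(g)=\big(L_vg(c_v)\big)_v .$$
Its kernel contains the nonzero polynomial $f(\cdot,c)$.

*Step 3: $E$ is onto.* Fix $v$ with $L_vF\ne0$. For $\alpha\in\mathcal I_v$, define
$$g_\alpha(\zeta)=(\partial^\alpha f)(\zeta,c^{(v)})\prod_{\substack{1\le u\le m,\ u\ne v\\ \alpha_u>0}}(\zeta-c_u).$$
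The product has at most $\ell$ factors, so $g_\alpha$ lies in the domain of $E$.

Let $u\ne v$. If $\alpha_u>0$, then $g_\alpha(c_u)=0$. If $\alpha_u=0$, then $L_ug_\alpha(c_u)=0$ by (2), because the $u$-th entry of $c^{(v)}$ is $c_u$. So $E(g_\alpha)$ is supported on the $v$-th summand.

On that summand, $E(g_\alpha)$ is a nonzero multiple of $L_v\partial^\alpha f(c_v,c^{(v)})$. As $\alpha$ ranges over $\mathcal I_v$, these vectors form a basis of $L_vF$, since $\omega_v(c_v,c^{(v)})\neq0$. Hence the image of $E$ contains every summand.

Thus $E$ is onto and has a nonzero kernel, which gives $r_Q(F)<(d+\ell)\dim F$. ∎

By Proposition B.1 and Lemma A.3, a design of width at most $k$ and strength at least $t=d+\ell$ is identifying almost everywhere.

Now let $Q$ be any design of width at most $k$. If $D_t>0$, then $F_t$ contains a vector $f$ with $f_i\ne f_j$ for some $i,j$. Add a new prompt that carries only the pair $(i,j)$. By Lemma A.1 this lowers $D_t$ by one, and the width remains at most $k$.

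After $D_t(Q)$ such additions the design has strength at least $t$, so it is identifying almost everywhere. Deleting the added rows lowers the rank by at most $D_t(Q)$. By Fubini's theorem, the right inequality in (1) holds for almost every $z\in\Omega^m$. There are countably many designs, so the union of the exceptional sets is null. ∎

### B.2 Proof of Theorem 3.2

Let $h=2(d-1)$. Let $\mathcal A$ and $\mathcal B$ be the families of subsets of $[2h-1]$ of sizes $h-1$ and $h$. The responses are the members of $\mathcal A\cup\mathcal B$, so the width is less than $n=\binom{2h}{h}\le16^{d-1}$. There are three groups of prompts:

- Each of $d-1$ prompts compares all pairs within $\mathcal A$.
- Each of $d-1$ further prompts compares all pairs within $\mathcal B$.
- For each $v\in[2h-1]$, a *matching prompt* $v$ compares $S$ with $S\cup\{v\}$, for all $S\in\mathcal A$ with $v\notin S$.

Every response is covered by exactly $h$ of the matchings.

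*Strength.* Fix $F\subseteq V$. Let $F_{\mathcal A}$ and $F_{\mathcal B}$ be its subspaces of vectors that are constant on $\mathcal A$ and on $\mathcal B$, respectively. The first two groups contribute
$$(d-1)\big(2\dim F-\dim F_{\mathcal A}-\dim F_{\mathcal B}\big)$$
to $r_Q(F)$.

On $F_{\mathcal A}$, consider the functionals $f\mapsto f_T-f|_{\mathcal A}$ for $T\in\mathcal B$. Their common kernel is zero, so we can choose $\dim F_{\mathcal A}$ responses $T$ whose functionals are independent. A matching prompt contributes at least the number of chosen responses that it covers. The matching prompts therefore contribute at least $h\dim F_{\mathcal A}$ in total.

By symmetry they also contribute at least $h\dim F_{\mathcal B}$. Hence they contribute at least the average of these two bounds, which is $(d-1)(\dim F_{\mathcal A}+\dim F_{\mathcal B})$. Adding the contributions gives $r_Q(F)\ge2(d-1)\dim F$.

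*An unidentified direction.* For a dense set of embeddings, there are independent vectors $a,b\in\mathbb R^d$ with the following properties. The vector $a$ is orthogonal to the embeddings of the first group, $b$ is orthogonal to those of the second group, and neither is orthogonal to the embedding of any matching prompt. Put
$$P_S=\prod_{v\in S}\langle a,x_v\rangle\prod_{v\in[2h-1]\setminus S}\langle b,x_v\rangle\ \ne\ 0 .$$
Define the rows of $Z$ by $Z_S=P_S\,a^\top$ for $S\in\mathcal A$ and $Z_S=P_S\,b^\top$ for $S\in\mathcal B$.

All reward differences compared by the first two groups vanish. For $S\in\mathcal A$ and $v\notin S$,
$$Z_Sx_v=P_S\langle a,x_v\rangle=P_{S\cup\{v\}}\langle b,x_v\rangle=Z_{S\cup\{v\}}x_v ,$$
so the differences compared by the matching prompts vanish too. The rows of $Z$ are not all equal. Subtracting their mean gives a nonzero kernel element in $V\otimes\mathbb R^d$.

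Thus $\det H=0$ on a dense set of embeddings, and by continuity for all embeddings. ∎

### B.3 Proof of Corollary 3.3

The lower bound follows from (1), since one comparison adds at most one to the rank.

For the algorithm we use the following result of Ivanyos et al. [2018]. Given rational matrices $M_1,\dots,M_J$ of the same size, their noncommutative corank
$$\max_U\Big(\dim U-\dim\sum_jM_jU\Big)$$
can be computed in deterministic polynomial time. This quantity is unchanged by extension of the field.

Apply this to the maps $V^t\to V^m$, indexed by $(v,j)$, that send $(f_1,\dots,f_t)$ to $L_vf_j$ in the $v$-th summand. Given $U\subseteq V^t$, let $F$ be the sum of its $t$ coordinate projections. Then $U\subseteq F^t$, and both spaces have joint image $\bigoplus_vL_vF$. So the corank equals $D_t(Q)$.

We can now carry out the augmentation at the end of Appendix B.1, with $k$ equal to the width of $Q$ (or $1$ if $Q$ is empty). At each step we try all $\binom n2$ pairs and keep one that lowers the deficiency. ∎

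## C Binary Labels

Let $Q_p$ be the random design that keeps each comparison of $Q$ independently with probability $p$.

### C.1 Sampling Preserves Strength

The following lemma is in the spirit of the matroid sampling theorem of Karger [1998]. There are infinitely many subspaces to control, so we follow the deficiency as $p$ grows.

**Lemma C.1.** *If $1\le t\le h\le s(Q)$, with $t$ and $h$ integers, then*
$$\Pr(s(Q_p)<t)\le\mathbb ED_t(Q_p)\le(n-1)\,\mathbb E\big(t-\operatorname{Bin}(h,p)\big)_+ .$$

*Proof.* The first inequality holds because $D_t$ is a nonnegative integer.

Fix $R\subseteq Q$, write $D_t=D_t(R)$, and let $F$ be its smallest maximizer. The number $r_R(F)$ is a sum of ranks of families of linear functionals on $F$. So the number of comparisons in $Q\setminus R$ that individually increase it is at least
$$r_Q(F)-r_R(F)\ \ge\ (h-t)\dim F+D_t\ \ge\ (h-t)(D_t-D_{t-1})+D_t .$$
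By Lemma A.1, each of them lowers $D_t$ by one.

Put $u_t(p)=\mathbb ED_t(Q_p)$. Differentiating the product measure gives
$$(1-p)u_t'=\mathbb E\sum_{e\in Q\setminus Q_p}\big[D_t(Q_p\cup\{e\})-D_t(Q_p)\big]\le-(h-t+1)u_t+(h-t)u_{t-1}.$$
Also $u_0\equiv0$ and $u_t(0)=(n-1)t$.

For $B\sim\operatorname{Bin}(h,p)$ we have
$$(1-p)\frac{d}{dp}\mathbb E(t-B)_+=-\mathbb E\big[(h-B)\mathbb 1_{B<t}\big],\qquad \mathbb 1_{B<t}=(t-B)_+-(t-1-B)_+ .$$
So $\bar u_t=(n-1)\mathbb E(t-B)_+$ satisfies the same relation with equality, and it has the same initial values. If $u_{t-1}\le\bar u_{t-1}$, then $(u_t-\bar u_t)(1-p)^{-(h-t+1)}$ is nonincreasing and vanishes at $p=0$. Induction on $t$ completes the proof. ∎

### C.2 Proof of Theorem 3.4

Let $K$ be the convex cone generated by the vectors $(2y_e-1)a_e$.

If $K=V\otimes\mathbb R^d$, every nonzero direction has negative inner product with some generator. Then $\mathcal L$ is coercive and strictly convex, so it has a unique minimizer. Otherwise some nonzero direction has nonnegative inner product with every generator. The loss is nonincreasing along that direction, so no minimizer is unique. Hence $\mathcal E=\{K=V\otimes\mathbb R^d\}$.

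We claim that, for every fixed vector $b$,
$$\Pr\big(b\in\operatorname{span}\{a_e:e\in Q_p\}\big)\le\Pr(b\in K)\le\Pr\big(b\in\operatorname{span}\{a_e:e\in Q_{1-p}\}\big).\tag{3}$$
The proof adapts the comparison between random orientations and percolation of McDiarmid [1981]. The cone $K$ is a sum of independent random half-lines. Replace them one at a time by a set that equals $\mathbb Ra_e$ with probability $q$ and $\{0\}$ otherwise.

When replacing summand $e$, condition on the sum $K'$ of the other summands, which is a convex cone. If $b\in K'$ or $b\notin K'+\mathbb Ra_e$, the replacement has no effect on whether the sum contains $b$. In the remaining case exactly one of the two half-lines captures $b$, since if both did, convexity would give $b\in K'$. The conditional probability then changes from a number in $[p,1-p]$ to $q$. Taking $q=p$ and $q=1-p$ proves (3).

Choose $b$ outside every proper subspace spanned by a subset of the $a_e$. A subdesign then spans $b$ exactly when it is identifying. If $b\in K$, then $b$ is a strictly positive combination of a spanning set of generators, so it lies in the interior of $K$. If also $-b\in K$, then $0$ is interior and $\mathcal E$ holds. Applying (3) to $\pm b$ and using genericity,
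$$1-2\Pr(s(Q_p)<t)\ \le\ \Pr(\mathcal E)\ \le\ \Pr(s(Q_{1-p})\ge d).$$

Lemma C.1 now gives part 1. For its last assertion, the Chernoff bound gives
$$\mathbb E\big(t-\operatorname{Bin}(h,p)\big)_+\le t\exp\big(-(ph-t)^2/(2ph)\big)\le te^{-\lambda}.$$

For part 2, if $s<d$ then every subdesign has strength less than $d$. If each prompt carries one comparison, let $F$ attain $s$. Then $r_{Q_{1-p}}(F)\sim\operatorname{Bin}(s\dim F,1-p)$. By Hoeffding's inequality, it is at least $d\dim F$ with probability at most $\exp(-2\dim F\,(d-(1-p)s)^2/s)$. Finally, $\dim F\ge1$. ∎

## D Linear Convergence of DPO

### D.1 Proof of Lemma 4.1

Let $\eta$ be the stated step size, let $Z^+$ be the iterate after $Z$, and put $Y=Z-Z^\star$. The loss is convex and $1/\eta$-smooth. Co-coercivity of its gradient gives
$$\|Z^+-Z^\star\|^2\le\|Y\|^2-\eta\langle\nabla\mathcal L(Z),Y\rangle .$$
For $|z|\le\rho$ we have $\sigma'(z+u)\ge\frac14e^{-\rho-|u|}$. Integrating,
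$$(\sigma(z+u)-\sigma(z))\,u\ \ge\ \tfrac14e^{-\rho}|u|(1-e^{-|u|})\ \ge\ \frac{e^{-\rho}u^2}{4(1+|u|)} .$$
Put $\xi=\beta\|Y\|\max_e\|a_e\|$. Summing over $e$ and using $\nabla\mathcal L(Z^\star)=0$ gives
$$\langle\nabla\mathcal L(Z),Y\rangle\ge\frac{e^{-\rho}\beta^2\lambda_{\min}(H)}{4(1+\xi)}\|Y\|^2 .$$
Hence $\xi^+\le\xi\,(1-c/(1+\xi))$, where $c=e^{-\rho}/(2\kappa(H))$. Until $\xi$ reaches zero, the quantity $\xi+\ln\xi$ therefore decreases by at least $c$ at each step. Thus $\xi_T\le\xi_0e^{\xi_0-cT}$, which is the first claim.

The Hessian at $Z^\star$ lies between $\frac14\beta^2e^{-\rho}H$ and $\frac14\beta^2H$. Its condition number $\kappa'$ is therefore at least $e^{-\rho}\kappa(H)$. For any step size, the Jacobian has spectral radius at least $(\kappa'-1)/(\kappa'+1)\ge1-2/\kappa'$. ∎

### D.2 Proof of Lemma 4.2

Suppose that $(B_v)$ is feasible at level $t$ with $S\succ0$. Given $F$, let $P$ be the orthogonal projection onto $S^{1/2}F$. The matrix $PS^{-1/2}B_vS^{-1/2}P$ has norm at most $1/t$. It has rank at most $\dim L_vF$, because $\ker L_v\subseteq\ker B_v$. Summing traces gives $\dim F\le r_Q(F)/t$. So $\gamma_t>0$ implies $t\le s$.

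Now let $t<s$. Following the finiteness argument of Bennett et al. [2008], consider
$$g(Y)=\sum_v\ln\det\big(I+L_v^{1/2}YL_v^{1/2}\big)-t\ln\det Y,\qquad Y\succ0 .$$
We show that $g$ attains its minimum. Take a sequence of matrices $Y$ that leaves every compact subset of the positive definite cone, with eigenvalues $\theta_1\ge\dots\ge\theta_{n-1}$. Pass to a subsequence along which the orthonormal eigenbases converge.

Let $F_i$ be the span of the first $i$ limiting eigenvectors, and let $J_v=\{i:\dim L_vF_i>\dim L_vF_{i-1}\}$. In the limiting basis, every principal minor of $L_v$ indexed by a subset of $J_v$ is positive. Expanding in principal minors shows that, eventually along the subsequence,
$$\det(I+L_v^{1/2}YL_v^{1/2})=\det(I+Y^{1/2}L_vY^{1/2})\ \ge\ c\prod_{i\in J_v}\max(1,\theta_i)$$
for some constant $c>0$. Summation by parts and the bound $r_Q(F_i)\ge si$ give
$$g(Y)\ge s\sum_i\max(0,\ln\theta_i)-t\sum_i\ln\theta_i-O(1)\ \longrightarrow\ \infty .$$
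So the sublevel sets of $g$ are compact, and a minimizer $Y$ exists.

Put $B_v=L_v^{1/2}(I+L_v^{1/2}YL_v^{1/2})^{-1}L_v^{1/2}\preceq L_v$. Stationarity gives $S=\sum_vB_v=tY^{-1}\succ0$. With $G=L_v^{1/2}Y^{1/2}$,
$$Y^{1/2}B_vY^{1/2}=G^\top(I+GG^\top)^{-1}G\preceq I .$$
Hence $tB_v\preceq S$, and $\gamma_t>0$. ∎

### D.3 Gaussian Sums with Matrix Weights

Haagerup and Thorbjørnsen [1999] prove edge bounds of the following kind for complex Gaussian blocks. We give a direct proof of the version we need. It uses creation and annihilation operators, a method that Bandeira et al. [2026] develop for matrix concentration in general.

**Lemma D.1.** *Let $0\preceq B_v\preceq\theta I$ and $aI\preceq\sum_vB_v\preceq bI$, and let $q$ be a positive even integer. Put*
$$\lambda_+=\big(\sqrt{b+q\theta}+\sqrt{(d+q)\theta}\big)^2,\qquad\lambda_-=\big(\sqrt{a-q\theta}-\sqrt{(d+q)\theta}\big)^2,$$
*except that $\lambda_-=0$ if $a<(d+2q)\theta$. For independent standard Gaussian $x_v$, with probability at least $1-\delta$, the spectrum of $M=\sum_vB_v\otimes x_vx_v^\top$ lies within distance $\frac12\lambda_+((nd/\delta)^{1/q}-1)$ of $[\lambda_-,\lambda_+]$.*

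*Proof.* Norms and inner products in this proof are in Gaussian $L^2$. Let $\partial_{vi}=\partial/\partial x_{vi}$, whose adjoint is $\partial_{vi}^*=x_{vi}-\partial_{vi}$. We have $[\partial_{ui},\partial^*_{vj}]=\delta_{uv}\delta_{ij}$. The Hermite expansion gives $\sum_{v,i}\|\partial_{vi}g\|^2\le q\|g\|^2$ for every polynomial $g$ of degree at most $q$.

Let $Z$ be a $V\otimes\mathbb R^d$-valued polynomial of degree at most $q$, with columns $Z_1,\dots,Z_d$. Then $\langle Z,MZ\rangle=\|U^++U^-\|^2$, where
$$U^+_v=B_v^{1/2}\sum_i\partial^*_{vi}Z_i,\qquad U^-_v=B_v^{1/2}g_v,\qquad g_v=\sum_i\partial_{vi}Z_i .$$
The commutation relation gives
$$\|U^+\|^2=\sum_{v,i}\langle Z_i,B_vZ_i\rangle+\sum_{v,i,j}\langle\partial_{vj}Z_i,B_v\partial_{vi}Z_j\rangle .$$
The first sum lies between $a\|Z\|^2$ and $b\|Z\|^2$. By Cauchy-Schwarz, the second has absolute value at most $q\theta\|Z\|^2$.

Put $\Gamma^2=\sum_v\|g_v\|^2$. In the same way,
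$$\sum_i\Big\|\sum_v\partial_{vi}^*g_v\Big\|^2=d\,\Gamma^2+\sum_{i,u,v}\langle\partial_{vi}g_u,\partial_{ui}g_v\rangle\le(d+q)\Gamma^2 .$$
Since $\Gamma^2=\sum_i\langle Z_i,\sum_v\partial^*_{vi}g_v\rangle$, we get $\Gamma^2\le(d+q)\|Z\|^2$. Hence $\|U^-\|^2\le(d+q)\theta\|Z\|^2$. The triangle inequality now gives
$$\lambda_-\|Z\|^2\le\langle Z,MZ\rangle\le\lambda_+\|Z\|^2 .$$

Let $c$ and $r$ be the center and radius of $[\lambda_-,\lambda_+]$. We have shown that multiplication by $M-cI$, compressed to polynomials of degree at most $q$, has norm at most $r$. Starting from a constant unit vector $Z$, the first $q/2$ multiplications stay within degree $q$. So $\|(M-cI)^{q/2}Z\|^2\le r^q$.

Summing over an orthonormal basis gives $\mathbb E\operatorname{tr}(M-cI)^q\le nd\,r^q$. Markov's inequality and the bound $r\le\lambda_+/2$ finish the proof. ∎

### D.4 An Upper Bound on the Smallest Eigenvalue

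**Lemma D.2.** *Under the hypotheses of Theorem 4.3,*
$$\mathbb E\lambda_{\min}(H)\le\gamma_{(1-\varepsilon)d}+\|L\|e^{-\varepsilon^2d/20}.$$

*Proof.* We build a feasible solution of the semidefinite program from expected Schur complements. Let $x_u^{<j}$ denote the first $j-1$ coordinates of $x_u$. Define quadratic forms on $V$ by
$$w^\top S_jw=\mathbb E\min_{Z\in V\otimes\mathbb R^{j-1}}\sum_u\big|L_u^{1/2}(Zx_u^{<j}+x_{uj}w)\big|^2,$$
$$w^\top B_{v,j}w=\mathbb E\min_{Z\in V\otimes\mathbb R^{j-1}}\sum_u\big|L_u^{1/2}(Zx_u^{<j}+\delta_{uv}w)\big|^2 .$$
Both minima are squared distances to the same subspace of $V^m$, and this subspace is independent of $(x_{uj})_u$. Averaging over these variables removes the cross terms, so $S_j=\sum_vB_{v,j}$.

The subspace grows with $j$, so $0\preceq B_{v,j+1}\preceq B_{v,j}\preceq L_v$. With $\lambda=\mathbb E\lambda_{\min}(H)$, it follows that $L\succeq S_j\succeq S_d\succeq\lambda I$.

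We claim that
$$(j-3)B_{v,j}\preceq S_{j-1}\qquad(j\ge4).\tag{4}$$
Condition on $x_v^{<j}$, and let $R$ be its length. Rotate $\mathbb R^{j-1}$ so that this vector lies along the last positive axis. The other embeddings remain independent standard Gaussians.

In the minimum that defines $B_{v,j}$, restrict the last column of $Z$ to be $-w/R$. The term $u=v$ then vanishes. What remains is $R^{-2}$ times the minimum that defines $S_{j-1}$, with prompt $v$ omitted. Omitting a prompt can only lower that minimum. Since $\mathbb ER^{-2}=1/(j-3)$, this proves (4).

Let $t'=(1-\varepsilon/2)d$ and $j_0=\lceil t'\rceil+3$. For $j_0\le j\le d$, take weights $c_j$ proportional to $(1+\varepsilon/4)^j$ and summing to one. Put
$$B_v=\sum_jc_jB_{v,j}\preceq L_v,\qquad S=\sum_vB_v\succeq\lambda I .$$
By (4),
$$t'B_v\preceq\sum_jc_jS_{j-1}\preceq(1+\varepsilon/4)S+c_{j_0}\|L\|I .$$

If $\lambda\ge4c_{j_0}\|L\|/\varepsilon$, the right side is at most $(1+\varepsilon/2)S$. Then $(1-\varepsilon)dB_v\preceq S$, so $\lambda\le\gamma_{(1-\varepsilon)d}$.

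Otherwise,
$$\lambda<\frac4\varepsilon\,(1+\varepsilon/4)^{-(\varepsilon d/2-4)}\|L\|\le\|L\|e^{-\varepsilon^2d/20}.$$
The last step uses $\ln(1+\varepsilon/4)\ge\varepsilon/5$ and the lower bound on $d$. ∎

### D.5 Proof of Theorem 4.3

Choose an even integer $q\in[\varepsilon d/8,\varepsilon d/4]$. For $C$ large enough, $(4nd/\delta)^{1/q}-1\le\varepsilon^2/400$. Each of the following four estimates fails with probability at most $\delta/4$.

1. Put $t=(1+\varepsilon)d$. If $\gamma_t=0$ the upper bound in the theorem is vacuous, so suppose $\gamma_t>0$ and take an optimal $(B_v)$. Apply Lemma D.1 to the matrices $S^{-1/2}B_vS^{-1/2}$, with $a=b=1$ and $\theta=1/t$. Then $\lambda_+\le5$ and
$$\lambda_-=\frac{(t-d-2q)^2}{t\,(\sqrt{t-q}+\sqrt{d+q})^2}\ge\frac{\varepsilon^2}{64}.$$
Hence $H\succeq\sum_vB_v\otimes x_vx_v^\top\succeq\frac{\varepsilon^2}{128}\,S\otimes I$. This gives $\lambda_{\min}(H)\ge\varepsilon^2\gamma_t/128$.

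2. Apply Lemma D.1 to the matrices $L_v$, with $a=0$, $b=\|L\|$ and $\theta=\Lambda$. Then $\lambda_+\le3\mu$, so $\lambda_{\max}(H)\le4\mu$.

3. Lemma D.2 and Markov's inequality give
$$\lambda_{\min}(H)\le\frac4\delta\big(\gamma_{(1-\varepsilon)d}+\mu e^{-\varepsilon^2d/20}\big).$$

4. Let $v_0$ attain $\Lambda$, and let $f$ be a top unit eigenvector of $L$. Then $\lambda_{\max}(H)$ is at least $\Lambda|x_{v_0}|^2$ and at least $\sum_v(f^\top L_vf)|x_v|^2/d$. The average of these two bounds is $\mu/2$ times a convex combination of $\chi^2_d/d$ variables. By Jensen's inequality, the Chernoff bound for one such variable applies to the combination. It is therefore below $1/2$ with probability at most $e^{-d/16}\le\delta/4$. Outside this event, $\lambda_{\max}(H)\ge\mu/4$.

Estimates 1 and 2 give the upper bound on $\kappa(H)$. Estimates 3 and 4 give the lower bound. ∎
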